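# One Layer per Operation: The Delay of Arithmetic Programs and of Euclid's Algorithm in Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Multiplication, division and sorting each need three layers in a polynomial-size network of threshold elements with small weights. We ask whether these delays add up when the operations are chained. We show that any program of depth $d$ on $n$-bit words, made of sums, products of two numbers, divisions, square roots, sorting and bitwise operations, is computed by such a network of depth $d+2$. Conversely, for fixed $d$, every Boolean function computed by such a network of depth $d+1$ is one bit of the $d$-th remainder in Euclid's algorithm, run on numbers of polynomial length whose digits are constants and input bits. We deduce that $d$ steps of Euclid's algorithm need exactly $d+2$ layers, unless all of $TC^0$ can be computed in depth $d+1$. We also show that computing the whole remainder sequence of two integers is $NC^1$-hard. All networks are nonuniform.**

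## I. Introduction

Siu and Bruck [1] counted the unit delays that a neural network needs for one arithmetic operation, and the optimal counts for multiplication, division and sorting are now known. But an arithmetic unit is seldom used only once. What is the delay of a *sequence* of operations, each working on earlier results? This question seems not to have been asked.

The answer is one layer per operation, plus two layers for the whole sequence (Theorem 1). Some operations cost less: any fixed expression in additions, multiplications, comparisons and divisions by constants takes three layers altogether (Theorem 2). One might therefore hope for similar savings with general division.

The oldest chain of divisions, Euclid's algorithm, shows why this is unlikely. On suitable inputs, each of its steps evaluates a whole layer of an arbitrary neural network (Theorem 3). For each fixed $d$, saving even one of the $d+2$ layers is then equivalent to a collapse of the depth hierarchy of threshold circuits (Theorem 4). Finally, the complete algorithm has no polynomial-size networks of constant depth unless $TC^0=NC^1$ (Theorem 5).

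## II. Feedforward Networks and Arithmetic Programs

We write $[P]$ for the 0/1 truth value of $P$. A *neuron* computes $[w_0+\sum_i w_ix_i\ge0]$ from Boolean inputs, with polynomially bounded integer weights. A *neural network* is a feedforward network of neurons. As in [1], $\widehat{LT}_d$ denotes the functions computed by networks of depth $d$ and polynomial size, and $TC^0=\bigcup_d\widehat{LT}_d$. By inserting identity gates, we may assume that each layer reads only the preceding one. The class $NC^1$ consists of the functions with polynomial-size Boolean formulas. It contains $TC^0$, and the inclusion is believed to be strict.

An *arithmetic program* is an acyclic circuit whose wires carry integers in $[0,2^n)$. It starts from inputs and constants and uses these operations:

- the sum of any number of operands, and the difference or product of two, all modulo $2^n$;
- the quotient $\lfloor x/y\rfloor$ and the remainder $x\bmod y$ (both 0 if $y=0$), and $\lfloor\sqrt x\rfloor$;
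- comparison of two operands, and sorting of any number of operands;
- bitwise Boolean operations on two operands.

Its size is the number of wires. Its depth is the largest number of operations on a path. Inputs and outputs are written in binary.

*Euclid's algorithm* on $(a,b)$ produces
$$r_{-1}=a,\qquad r_0=b,\qquad r_i=r_{i-2}\bmod r_{i-1}.$$
Let $\mathrm{EUC}_d$ be the function $(a,b)\mapsto r_d$ on $n$-bit numbers. It is a program of depth $d$.

## III. Known Implementations

The bounds of [1] were improved in [2], [3]. Multiple addition is in $\widehat{LT}_2$, and multiplication, division and sorting are in $\widehat{LT}_3$. Depth 3 is optimal for the last three, by reductions from the inner product function [4]. Connecting these networks gives depth $3d$ for a program of depth $d$. The usual merging of a final summation gate into the next layer gives $2d+1$. We know of no better bound in the literature.

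Our upper bound uses three known devices: division by power series and Chinese remaindering [5], the splitting of a threshold test into equality tests [6], [7], and the removal of large weights by reduction modulo primes [6], [8], [9]. What is new is the form in which a result is handed from one operation to the next.

Euclid's algorithm is $TC^0$-hard because its first step is a division [10]. We know of no stronger hardness result for it. It is $NC$-equivalent to integer programming in two variables [11], and whether these problems are in $NC$ is a long-standing question. Iterated remaindering by an *arbitrary given list* of moduli is P-complete [12], but in Euclid's algorithm only the first two numbers can be chosen.

For polynomials, the gcd has constant-depth algebraic circuits [13], while Ferman [14] recently showed that the remainder sequence does not. He reduces from the continuant by way of Hankel determinants. Theorem 5 is a Boolean counterpart for integers. It shares the idea of making Euclid's algorithm evaluate a product of $2\times2$ matrices, but our reduction uses rational interpolation.

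## IV. Main Results

### A. Chaining Operations

We never convert an intermediate result to binary. Instead we keep it as a piecewise linear function of the outputs of one layer.

In this subsection "polynomial" refers to $n$ and the size of the program, and "bounded" means bounded by an absolute constant. Let $u=(u_1,\dots,u_N)$ be a Boolean vector of polynomial length, ranging over some set, and put $u_0=1$.

A *form* is a function $\sum_{i=0}^N w_iu_i$ whose integer coefficients have polynomially many bits. A *cell* is a subset of the range of $u$ defined by a bounded number of inequalities between forms. A function is *piecewise linear* (PL) in $u$ if the range splits into polynomially many cells, on each of which the function equals a form. It is *small* if its values are polynomially bounded.

**Lemma 1.** *Let $g,g'$ be PL, and let $m$ be a positive integer with polynomially many bits.*

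*(a) The functions $g\pm g'$, $[g\ge0]$, $\lfloor g/m\rfloor$ and $g\bmod m$ are PL.*

*(b) A Boolean function of a bounded number of small PL functions is PL. If $\kappa$ is small and PL, and each $g_k$ is PL, then so is $g_\kappa$.*

*Proof.* For $g\pm g'$, intersect the cells. For $[g\ge0]$, split each cell in two. For the quotient, consider a cell where $g=\sum w_iu_i$, and write $w_i=mw_i'+w_i''$ with $0\le w_i''<m$. Then
$$\lfloor g/m\rfloor=\sum w_i'u_i+\Big\lfloor \sum w_i''u_i/m\Big\rfloor .$$
The last term lies in $\{0,\dots,N\}$, and each of its values is specified by two inequalities. The remainder is $g-m\lfloor g/m\rfloor$. For (b), intersect the cells and split them by the values of the small functions. ∎

An *equality test* is a function $[L=0]$, where $L$ is a form.

**Lemma 2** (see [6], [7]). *A 0/1-valued PL function is a sum of polynomially many equality tests.*

*Proof.* Such a function is a sum of products of a bounded number of factors $[L\ge0]$. Also $[L=0][L'=0]=[KL+L'=0]$ when $K>\max|L'|$. So it suffices to treat $[L\ge0]$.

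Obtain $L_k$ by dividing each coefficient of $L$ by $2^k$ and rounding toward zero. Put $B=N+1$. Then $L_0=L$, we have $|L_k-2L_{k+1}|\le B$, and $L_k=0$ once $k$ exceeds a polynomial bound. If $|L_{k+1}|>B$, then $|L_k|>B$ and the two have the same sign. Hence either $|L|\le B$, or there is a unique $k$ with $|L_{k+1}|\le B<|L_k|\le3B$, and then $L$ has the sign of $L_k$. Thus
$$[L\ge0]=\sum_{\alpha=0}^{B}[L=\alpha]+\sum_k\ \sum_{|\alpha|\le B}\ \sum_{\beta=B+1}^{3B}[L_{k+1}=\alpha]\,[L_k=\beta].\qquad∎$$

**Lemma 3** (after [6], [8], [9]). *Consider a circuit of polynomial size and depth $D$ in which every node is 0/1-valued and is a sum of equality tests on inputs and earlier nodes. Each node is computed by a neural network of depth $D+1$. The size and weights are bounded by a polynomial independent of $D$.*

*Proof.* Suppose there are $T$ tests, whose forms have at most $N$ arguments and absolute values below $2^\ell$. Make one copy of the circuit for each of the first $\Pi=4T^2\ell$ primes $p$. In that copy, reduce the coefficients of each form $L$ modulo $p$ to get $L^{(p)}$, and replace $[L=0]$ by
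$$\sum_{j=0}^{N}\big([L^{(p)}\ge jp]-[L^{(p)}\ge jp+1]\big).$$
Every node becomes a signed sum of neurons, which we substitute into the later forms. The copy has depth $D$ and small weights.

Fix an input. At most $T\ell$ primes divide a nonzero value taken by a form of the original circuit. For all other primes, the copy is correct by induction. In any copy, each node has a value in $[0,T]$. So the sum of the copies of a node is at most $\Pi/4$ if the node is 0, and at least $3\Pi/4$ if it is 1. One more neuron decides. ∎

A *probe* of an operation is one of the following: a bit of an operand, its binary length, its residue modulo a polynomially bounded integer, or a comparison of two operands. A *feature* is a Boolean function of a bounded number of probes.

**Lemma 4.** *Every result of an operation is PL in a vector of polynomially many of its features.*

*Proof.* Sums and differences are forms in the bits of the operands, and products are forms in products of two bits. Lemma 1 reduces them modulo $2^n$. Comparisons and bitwise operations are forms in features.

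For sorting, break ties by position. The rank of operand $i$ is a form in the comparisons. On the cell where this rank is $j$, the $j$-th output equals operand $i$.

Next let $A(x,y)$ be an integer polynomial whose relevant values lie in $[0,2^{\mathrm{poly}})$. Take a product $M$ of small primes exceeding these values. Let $e_p$ be 1 modulo $p$ and 0 modulo $M/p$. Then
$$A(x,y)=\Big(\sum_{p\mid M}\ \sum_{0\le\alpha,\beta<p}\big(e_pA(\alpha,\beta)\bmod M\big)\,[x\equiv\alpha,\ y\equiv\beta\ (\mathrm{mod}\ p)]\Big)\bmod M .$$
So $A$ is PL in features, and so is $\lfloor A/2^e\rfloor$ for polynomially bounded $e$. By Lemma 1(b), we may let $A$ and $e$ depend on the length of an operand. Operands equal to zero form a separate case.

For division, let $2^{k-1}\le y<2^k$ and $\rho=1-y/2^k\in(0,\frac12]$. Then
$$\frac{2x+1}{2^{k+1}}\sum_{j=0}^{n}\rho^j=\frac{(2x+1)(1-\rho^{n+1})}{2y}\in\Big(\frac xy,\ \frac{x+1/2}{y}\Big).$$
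The left side has the shape $A(x,y)/2^e$, and its integer part is $\lfloor x/y\rfloor$.

On a cell where the quotient is a form $L(u)$, the remainder is $x-yL(u)$. This is a form in the bits of $x$ and $y$ and the products of a bit of $y$ with some $u_j$. These products are features.

For the square root, let $4^{k-1}\le x<4^k$ and $\rho=1-(x+\frac12)/4^k\in(0,\frac34)$. The number $\sqrt{x+1/2}=2^k\sqrt{1-\rho}$ has the same integer part as $\sqrt x$, and lies at distance at least $2^{-n-3}$ from every integer. The binomial series for $\sqrt{1-\rho}$ has dyadic coefficients of absolute value at most 1. So $O(n)$ terms give an expression $A(x)/2^e$ with the right integer part. ∎

**Theorem 1.** *An arithmetic program of size $s$ and depth $d$ on $n$-bit words is computed by a neural network of depth $d+2$. Its size and weights are bounded by a polynomial in $n$ and $s$ that does not depend on $d$.*

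*Proof.* We build a circuit as in Lemma 3 in which the features of an operation at depth $t$ are nodes of depth at most $t$.

Each operand of that operation is a form in the input bits or, by Lemma 4, is PL in the features of an earlier operation. By Lemma 1(a), its bits, its residues and its comparisons with other operands are small PL functions of the earlier nodes. So is its length, as we see by splitting cells at the powers of two. By Lemmas 1(b) and 2, each new feature is a sum of equality tests on earlier nodes.

In the same way, the output bits are nodes of depth at most $d+1$. The bounds for each node involve only one operation and those that feed it directly, so they do not accumulate. Now apply Lemma 3. ∎

Without division by a variable, many operations can share a layer.

**Theorem 2.** *Every fixed expression in sums, differences, products, comparisons, and quotients and remainders by $n$-bit constants is computable in $\widehat{LT}_3$. The degree of the polynomial size bound depends on the expression.*

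*Proof.* Let "bounded" now depend on the expression. By induction, every intermediate value is PL in the monomials of bounded degree in the input bits. Indeed, a product of two forms in such monomials is a form in monomials of larger bounded degree, and Lemma 1 covers the other operations. Monomials are equality tests, so the output bits are nodes of depth 2. Apply Lemma 3. ∎

### B. Euclid's Algorithm as a Neural Network

We now reverse the roles and let divisions simulate layers. A single remainder can evaluate a polynomial, because $A(Y)\equiv A(-v)\pmod{Y+v}$. This trick goes back at least to Bshouty (see [15]). We combine it with Chinese remaindering, so that one division evaluates many neurons and adds their outputs with arbitrary real coefficients.

**Lemma 5.** *Let $m,s\le W$, where $W\ge2$, and let $\tau\ge1$ be an integer. For $x\in\{0,1\}^m$ let*
$$F(x)=\sum_{i=1}^s g_i(\ell_i(x)),\qquad \ell_i(x)=\sum_k w_{ik}x_k,$$
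*where the $w_{ik}$ are integers, $|\ell_i|\le W$, and the $g_i$ are arbitrary real functions. There are an integer $c$ and an affine function $X(x)=Y+\sum_k v_kx_k$, with nonnegative integer coefficients, such that $c$ and $X$ have $W^{O(1)}\tau$ bits and:*

*(i) $c/X(x)$ is within $2^{-\tau}$ of $F(x)+\mathbb Z$ for every $x$;*

*(ii) $Y\ge 2^\tau$ is a power of two, and no two of $Y,v_1,\dots,v_m$ have a 1 in the same binary position;*

*(iii) $0<X(x)/c\le\frac12$, and each of $X(x)$ and $X(x)/c$ is within a factor $1\pm2^{-\tau}$ of a power of two independent of $x$.*

*Proof.* By Bertrand's postulate, there are distinct primes $p_1,\dots,p_s>2^{\tau+1}W$ of $O(\tau+W)$ bits each. Let their product have $\Lambda$ bits. Choose $v_k=2^{k\Lambda}v_k'$ with $0\le v_k'<2^\Lambda$ so that $v_k\equiv-w_{ik}\pmod{p_i}$ for all $i$. Then $v=\sum v_kx_k$ satisfies
$$0\le v<V:=2^{(m+1)\Lambda},\qquad -v\equiv\ell_i(x)\pmod{p_i}.$$

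Put $D=2W$. By interpolation modulo $p_i$, there is an integer polynomial $P_i$ of degree at most $D$ whose value at each integer $t\in[-W,W]$ is congruent to an integer nearest to $p_ig_i(t)$. Thus $\sum_iP_i(-v)/p_i$ is within $\sum_i1/(2p_i)\le2^{-\tau-1}$ of $F(x)+\mathbb Z$. Reducing its coefficients modulo 1, we find $\alpha_j\in[0,1)$ for which the same is true of $\sum_{j=0}^D\alpha_j(-v)^j$.

Let $Y$ be the least power of two with $Y\ge2^{\tau+1}(D+2)V^{D+2}$, and put
$$A(T)=T^{D+2}+\sum_{j=0}^D\lfloor\alpha_jY\rfloor T^j,\qquad c=A(Y),\qquad X=Y+v .$$
Then $c/X\equiv A(-v)/X\pmod 1$. Since $\big|\lfloor\alpha_jY\rfloor/X-\alpha_j\big|\le V/Y$, we get
$$\Big|\frac{A(-v)}X-\sum_j\alpha_j(-v)^j\Big|\le\frac{(D+2)V^{D+2}}Y\le2^{-\tau-1}.$$
This proves (i). Item (ii) and the length bound hold by construction. Item (iii) follows from $Y\le X<Y(1+2^{-\tau})$ and $Y^{D+2}\le c<Y^{D+2}(1+1/Y)$. ∎

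Euclid's algorithm gives us no chance to supply a new dividend at each step. But $F$ in Lemma 5 is general enough to be the ratio $X/c$ that the *next* layer needs. So each step can prepare both the data and the program for the following one.

**Theorem 3.** *Consider a network with $d\ge1$ layers, with at most $W\ge2$ inputs and at most $W$ neurons per layer, in which each neuron has total absolute weight at most $W$. Let $S(x)\in[0,2^h)$, $h\ge1$, be an affine function of the last layer's outputs with integer coefficients.*

*There are integers $a>b(x)>0$ of $hW^{O(d)}$ bits, and an integer $e\ge0$, such that Euclid's algorithm on $(a,b(x))$ gives*
$$\lfloor r_d/2^e\rfloor=S(x)\qquad\text{for every }x.$$
*Here $a$ and $e$ do not depend on $x$, and each binary digit of $b(x)$ is a constant or one of the inputs $x_k$.*

*Proof.* Let $y^{(i)}$ be the outputs of layer $i$, with $y^{(0)}=x$. Working backwards, we define affine functions $\varphi_i$ of $y^{(i)}$ and tolerances $\varepsilon_i$ that are powers of two. Start with
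$$\varphi_d=(S+\tfrac12)/2^h,\qquad\varepsilon_d=2^{-h-d-3}.$$

As a function of $y^{(i-1)}$, $\varphi_i$ has the shape of $F$ in Lemma 5. Apply the lemma with $2^{-\tau}=\varepsilon_i/2$ to obtain $c_i$, $X_i$ and $Y_i$. Put $\varphi_{i-1}=X_i/c_i$, and let $\varepsilon_{i-1}$ be the largest power of two not exceeding $\varepsilon_i/(4c_i^2)$.

Finally take $a=c_1$ and $b=X_1(x)$. Each stage multiplies the lengths by $W^{O(1)}$, and Lemma 5(ii) gives the claim about the digits of $b$.

For $i<d$ we have $1/c_{i+1}\le\varphi_i\le\frac12$. Hence $2\varepsilon_i\le\varphi_i\le1-2\varepsilon_i$ for all $i\le d$. Put $\xi_i=r_i/r_{i-1}$, so that $\xi_i$ is the fractional part of $1/\xi_{i-1}$. We claim that
$$|\xi_i-\varphi_i|\le\varepsilon_i\qquad(0\le i\le d).$$
We have $\xi_0=\varphi_0$. If the claim holds for $i-1$, then $\xi_{i-1}\ge\varphi_{i-1}/2>0$, and
$$|1/\xi_{i-1}-c_i/X_i|\le2c_i^2\varepsilon_{i-1}\le\varepsilon_i/2 .$$
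By Lemma 5(i), $1/\xi_{i-1}$ is within $\varepsilon_i$ of $\varphi_i+\mathbb Z$. Since $\varphi_i$ is at least $2\varepsilon_i$ away from both 0 and 1, the claim holds for $i$.

Now $r_d=b\,\xi_1\cdots\xi_d$. For $1\le i<d$ we have $|\xi_i/\varphi_i-1|\le\varepsilon_ic_{i+1}\le\varepsilon_d/4$. By Lemma 5(iii), each of $b,\xi_1,\dots,\xi_{d-1}$ is therefore within a factor $1\pm\varepsilon_d$ of a fixed power of two. Their product is $2^{e+h}\theta$, where $e$ is a fixed integer and $|\theta-1|\le2d\varepsilon_d$. Consequently
$$\big|r_d/2^e-(S+\tfrac12)\big|\le(2d+2)\,2^h\varepsilon_d\le\tfrac14 .$$

It remains to check that $e\ge0$. We have $b\ge1/\varepsilon_1\ge\varepsilon_d^{-1}\prod_{i=2}^d4c_i^2$, and $\xi_{i-1}\ge1/(2c_i)$. So $2^{e+h}\theta\ge1/\varepsilon_d\ge2^{h+4}$, which gives $e\ge0$. ∎

A further neuron $[L\ge0]$ with $|L|<2^{h-1}$ is the leading bit of $S=L+2^{h-1}$. So, for fixed $d$, every Boolean function in $\widehat{LT}_{d+1}$ is a polynomial-length projection of one bit of $\mathrm{EUC}_d$. Together with Theorem 1, this characterizes $TC^0$: *its Boolean functions are exactly the polynomial-length projections of a bit of $\mathrm{EUC}_d$, for constant $d$.*

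### C. The Exact Delay of $d$ Steps

Theorems 1 and 3 leave a gap of one layer. We close it by using the fact that $r_d$ contains *all* the bits of $S$. The argument combines the discriminator lemma of [4], a martingale step in the spirit of Levin's proof of the XOR lemma [16], and the minimax theorem as used in [8].

**Theorem 4.** *Fix $d\ge1$. Then $\mathrm{EUC}_d\in\widehat{LT}_{d+2}$. Moreover, $\mathrm{EUC}_d\in\widehat{LT}_{d+1}$ if and only if $TC^0=\widehat{LT}_{d+1}$.*

*Proof.* The first claim and the "if" part follow from Theorem 1. So assume that $\mathrm{EUC}_d\in\widehat{LT}_{d+1}$.

Take a layered network of depth $d+2$ and polynomial size on $n$ inputs, and let $f$ be a neuron of layer $d+1$. Write $f=[S\ge q/2]$. Here $S\in[0,q)$ is an integer affine function of layer $d$, and $q\ge2$ is a polynomially bounded power of two. Let $1/\delta$ be polynomial in $n$. Fix $t\in\{0,\dots,q-1\}$ and put $z(x)=e^{2\pi itS(x)/q}$. We first approximate $z$ by a linear combination of networks of depth $d$.

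*Step 1: correlation.* Take $k$ separate input blocks $x_1,\dots,x_k$, and let $R=t\sum_jS(x_j)$. The function $[R\bmod q\ge q/2]$ is a binary digit of $R$. By Theorem 3 and our assumption, it has a network of depth $d+1$ and size polynomial in $n$ and $k$.

Hence there are $\pm1$-valued functions $H_l$, computed in depth $d$ and polynomial size, and integers $w_l$ with $\sum|w_l|\le Z=\mathrm{poly}(n,k)$, such that $\sum w_lH_l$ is at least 1 when $R\bmod q<q/2$ and at most $-1$ otherwise. The number
$$\sin\frac{2\pi(R+1/2)}q=\mathrm{Im}\big(e^{\pi i/q}z(x_1)\cdots z(x_k)\big)$$
has the same sign, and has absolute value at least $2/q$. Let the blocks be independent samples from an arbitrary distribution $\mu$. Averaging the product of these two quantities shows that, for some $H=H_l$,
$$|\mathbb E\,G|\ge\gamma:=\frac2{qZ},\qquad\text{where }G=H\cdot\overline{z(x_1)\cdots z(x_k)} .$$
Since $\log(1/\gamma)=O(\log nk)$, we can fix a polynomial $k$, independent of $\mu$ and $t$, with $\gamma^{-2/k}\le1+\delta^2$.

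*Step 2: approximation in mean square.* Let $G_j=\mathbb E[G\mid x_1,\dots,x_j]$. The $L^2$ norms of the $G_j$ are nondecreasing, from at least $\gamma$ up to 1. So $\|G_j\|^2\le(1+\delta^2)\|G_{j-1}\|^2$ for some $j$. Define
$$T(x)=\frac{\mathbb E\big[G_j(x_1,\dots,x_{j-1},x)\,\overline{G_{j-1}(x_1,\dots,x_{j-1})}\big]}{\|G_{j-1}\|^2}.$$
By the Cauchy–Schwarz inequality and the orthogonality of martingale differences,
$$\mathbb E_\mu|T-1|^2\le\frac{\|G_j-G_{j-1}\|^2}{\|G_{j-1}\|^2}\le\delta^2 .$$
Thus $\psi=zT$ satisfies $\mathbb E_\mu|\psi-z|^2\le\delta^2$.

In $\psi$, the factor $z(x)$ cancels the factor $\overline{z(x)}$ of $G$. So $\psi$ is a complex linear combination of restrictions of $H$ to the $j$-th block. The moduli of its coefficients sum to at most $\mathbb E|G_{j-1}|/\|G_{j-1}\|^2\le1/\gamma$.

*Step 3: uniform approximation.* Consider all combinations of one-block restrictions of the $H_l$ with coefficient moduli summing to at most $1/\gamma$. They form a compact convex set independent of $\mu$. The quantity $\mathbb E_\mu|\psi-z|^2$ is convex in $\psi$ and linear in $\mu$. By the minimax theorem, a single $\psi$ in this set satisfies $|\psi(x)-z(x)|\le\delta$ for all $x$.

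*Step 4: removing a layer.* By Fourier expansion modulo $q$, $f$ is a combination of the $q$ functions $z$, with coefficients of modulus at most 1. Take real parts and put $\eta=q\delta$. Then $f$ is uniformly within $\eta$ of a real combination of depth-$d$ networks whose total weight is at most a polynomially bounded integer $\Lambda$.

Sample $N=O(n\Lambda^2/\eta^2)$ terms of this combination. By Hoeffding's inequality and a union bound over the $2^n$ inputs, $f$ is uniformly within $2\eta$ of $\Lambda/N$ times a signed sum of at most $N$ such networks.

Let the output neuron be $[L\ge0]$, with total absolute weight $W$, and choose $\eta=1/(5W)$. Substitute these approximations for the neurons of layer $d+1$, using a common $\Lambda$ and $N$. This changes the odd integer $2L+1$ by less than 1, so its sign is preserved. Multiplying by $N$ gives a network of depth $d+1$ with polynomial size and weights.

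A deeper network loses one layer when we apply this construction to every neuron at depth $d+2$. Repeating a constant number of times gives $TC^0=\widehat{LT}_{d+1}$. ∎

For $d=1$ the collapse is false [4], and we recover the known fact that division with remainder needs three layers.

### D. Extension to the Whole Algorithm

By Theorem 4, constant-depth networks for the whole remainder sequence would collapse the depth hierarchy. A different construction gives the stronger consequence $TC^0=NC^1$. We use Robinson's theorem [17] that deciding whether a word represents the identity in the free group of rank two is $NC^1$-hard under constant-depth reductions.

For $c\in\{3,6,9\}$, consider the involution of the projective line and its matrix,
$$\sigma_c(y)=c+\frac1{y-c},\qquad J_c=\begin{pmatrix}c&1-c^2\\1&-c\end{pmatrix}.$$
The map $\sigma_c$ sends every real point outside $[c-1,c+1]$ into $(c-1,c+1)$. These three closed intervals are disjoint and do not contain 1. So a nonempty word with no two equal adjacent letters sends 1 into $(2,10)$.

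It follows that the $\sigma_c$ generate a free product of three groups of order two, in which $\sigma_3\sigma_6$ and $\sigma_6\sigma_9$ generate a free group of rank two. Given $c_1,\dots,c_m$, it is therefore $NC^1$-hard to decide whether
$$y=\sigma_{c_m}\circ\cdots\circ\sigma_{c_1}(1)$$
equals 1 or lies in $(2,10)$. We may assume that $m\ge3$.

We turn this into an interpolation problem. Let $B=2^{10m}$. Take the $2m+1$ nodes $0$ and $\pm B^{2i-1}$ for $1\le i\le m$, with values
$$u(0)=1,\qquad u(\pm B^{2i-1})=c_i\pm1 .$$

**Lemma 6.** *There are integer polynomials $p=\sum_{j\le m}p_jz^j$ and $q=\sum_{j\le m}q_jz^j$, with coefficients of $m^{O(1)}$ bits, such that $p(\alpha)=u(\alpha)q(\alpha)$ at every node $\alpha$, $q_m>0$, and $|p_m/q_m-y|<1/40$.*

*Proof.* The conditions at the nodes are $2m+1$ homogeneous linear equations in $2m+2$ unknowns. Cramer's rule gives a nonzero integer solution of the stated length. Put $\mathbf e_j=B^{j^2}(p_j,q_j)^T$ and $E=\max_j\|\mathbf e_j\|$, using the maximum norm.

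Fix $i$, and let $\lambda^\pm=(1,-(c_i\pm1))$. After division by $B^{i(i-1)}$, the condition at $\pm B^{2i-1}$ reads
$$\sum_j(\pm1)^jB^{-(j-i)(j-i+1)}\,\lambda^\pm\mathbf e_j=0 .$$
Every term other than $j=i-1$ and $j=i$ has a factor of at most $B^{-2}$. So
$$|\lambda^\pm(\mathbf e_i\pm\mathbf e_{i-1})|\le\eta:=11mB^{-2}E .$$
Since $\lambda^\pm J_{c_i}=\mp\lambda^\pm$, this says that $|\lambda^\pm(\mathbf e_i-J_{c_i}\mathbf e_{i-1})|\le\eta$ for both signs. Hence $\|\mathbf e_i-J_{c_i}\mathbf e_{i-1}\|\le10\eta$.

Each $J_c$ has operator norm at most 89, and the node 0 gives $\mathbf e_0=q_0(1,1)^T$. Put $\mathbf f_i=J_{c_i}\cdots J_{c_1}(1,1)^T$. Then
$$\|\mathbf e_i-q_0\mathbf f_i\|\le89^m\eta\le2^{-10m}E\qquad(0\le i\le m).$$
It follows that $E\le2\cdot89^m|q_0|$. So $q_0\ne0$, and
$$\|\mathbf e_m/q_0-\mathbf f_m\|\le2(89/1024)^m<1/500 .$$
Now $\mathbf f_m=(yf,f)^T$ for a nonzero integer $f$, and $1\le y<10$. Therefore $q_m\ne0$ and $|p_m/q_m-y|\le11/499<1/40$. Change the sign of the solution if necessary. ∎

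**Theorem 5.** *Given integers $a>b>0$, computing the consecutive Euclidean remainders with $r_{j-1}\ge\sqrt a>r_j$ is $NC^1$-hard under $TC^0$ reductions with one query. In particular, the remainder sequence is not computable in $TC^0$ unless $TC^0=NC^1$.*

*Proof.* With $\alpha$ ranging over the nodes, let
$$M(z)=\prod_\alpha(z-\alpha),\qquad\Delta=\prod_\alpha|M'(\alpha)|,\qquad U(z)=\sum_\alpha u(\alpha)\frac{\Delta}{M'(\alpha)}\,\frac{M(z)}{z-\alpha}.$$
Then $U$ has integer coefficients and $U(\alpha)=\Delta u(\alpha)$. So the monic polynomial $M$ divides $qU-\Delta p$ in $\mathbb Z[z]$.

Let $Z=2^{m^C}$ for a large constant $C$, and put
$$a=M(Z),\qquad b=U(Z)\bmod a,\qquad P=\Delta p(Z),\qquad Q=q(Z).$$
Then $Qb-Ka=P$ for some integer $K$. The degree of $M$ is $2m+1$, those of $p$ and $q$ are $m$, and $\Delta$ and all coefficients have $m^{O(1)}$ bits. For large $C$ we therefore have
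$$0<P,\,Q<\sqrt a/10,\qquad|P/(\Delta Q)-y|<1/20 .$$
In particular $b\neq0$, and $|b/a-K/Q|=P/(aQ)<1/(2Q^2)$.

By Legendre's criterion [18, Theorem 184], a fraction this close to $b/a$ equals one of its convergents $h_j/k_j$, and $k_j\le Q$. We use the standard identities
$$r_j=|k_jb-h_ja|,\qquad a=k_jr_{j-1}+k_{j-1}r_j .$$
The first gives $r_j=k_jP/Q\le P<\sqrt a$. Then $k_{j-1}r_j\le QP<a/100$, so the second gives $0.99a\le k_jr_{j-1}\le a$. Hence $r_{j-1}>\sqrt a$, and $(r_{j-1},r_j)$ is the pair in the statement. Moreover,
$$\frac{r_{j-1}r_j}{\Delta a}=\frac{k_jr_{j-1}}a\cdot\frac P{\Delta Q}.$$
This is at most $1.05$ if $y=1$, and more than $1.9$ if $y>2$. So $y=1$ exactly when $2r_{j-1}r_j<3\Delta a$.

The numbers $a$ and $\Delta$ depend only on $m$, and $U(Z)$ is an affine function of $c_1,\dots,c_m$ with fixed coefficients. By Theorem 1, both the computation of $b$ and the final test are in $TC^0$. ∎

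## V. Conclusion

A program of depth $d$ in the operations of Section II needs at most $d+2$ layers. For each fixed $d$ this is best possible unless $TC^0=\widehat{LT}_{d+1}$, and the first $d$ steps of Euclid's algorithm already show it. In this sense, one division is worth exactly one layer of neurons.

Two questions remain. In Theorem 3, each simulated layer multiplies the length of the numbers by a polynomial. If the cost per layer could be made additive, Euclid's algorithm would be P-complete. Also, our reductions read intermediate remainders, so they say nothing about the greatest common divisor alone, which might still be in $TC^0$.

## References

[1] K.-Y. Siu and J. Bruck. Fast arithmetic computing with neural networks. 1990.

[2] K.-Y. Siu, J. Bruck, T. Kailath, and T. Hofmeister. Depth efficient neural networks for division and related problems. *IEEE Trans. Inform. Theory*, 39, 1993.

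[3] K.-Y. Siu and V. P. Roychowdhury. On optimal depth threshold circuits for multiplication and related problems. *SIAM J. Discrete Math.*, 7, 1994.

[4] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. Syst. Sci.*, 46, 1993.

[5] P. W. Beame, S. A. Cook, and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 15, 1986.

[6] T. Hofmeister. A note on the simulation of exponential threshold weights. *COCOON*, 1996.

[7] K. A. Hansen and V. V. Podolskii. Exact threshold circuits. *IEEE Conf. Computational Complexity*, 2010.

[8] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

[9] M. Goldmann and M. Karpinski. Simulating threshold circuits by majority circuits. *SIAM J. Comput.*, 27, 1998.

[10] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 13, 1984.

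[11] D. F. Shallcross, V. Y. Pan, and Y. Lin-Kriz. Planar integer linear programming is NC equivalent to Euclidean GCD. *SIAM J. Comput.*, 27, 1998.

[12] H. J. Karloff and W. L. Ruzzo. The iterated mod problem. *Information and Computation*, 80, 1989.

[13] R. Andrews and A. Wigderson. Constant-depth arithmetic circuits for linear algebra problems. arXiv:2404.10839, 2024.

[14] A. Ferman. The complete extended Euclidean scheme is not in piecewise arithmetic $\mathrm{AC}^0$. arXiv:2608.01987, 2026.

[15] K. Lürwer-Brüggemeier and M. Ziegler. On faster integer calculations using non-arithmetic primitives. arXiv:0709.0624, 2007.

[16] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

[17] D. Robinson. *Parallel Algorithms for Group Word Problems.* PhD thesis, University of California, San Diego, 1993.

[18] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers.* Oxford University Press, 5th edition, 1979.
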